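# How the number of columns determines the worst-case rate of the proximal iteratively reweighted algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Ren proved that the smallest squared step among the first $N$ iterations of their proximal iteratively reweighted algorithm for smoothed Schatten-$p$ minimization, $0<p<1$, is $O(1/N)$. This paper determines how far this rate can be improved. The parameters are fixed and the iterates have $n$ columns and spectral norm at most $R$, while the numbers of rows and measurements are unrestricted. For fixed $n$, the worst case is $O(N^{-2}(\log N)^{n^2+n-2})$. For $n\ge2$ and large $R$, it is $\Omega(N^{-2}(\log N)^{n^2-n-2})$. For $n\sim\alpha\sqrt{\log N/\log\log N}$, it is at most $N^{-2+\min\{1,\alpha^2\}+o(1)}$, and this exponent is sharp in the limit of large $R$. In particular, the exponent of Ma and Ren can be improved when $\alpha<1$, and is optimal when $\alpha>1$ and $R$ is large.

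**Keywords:** low-rank matrix recovery; Schatten-$p$ quasi-norm minimization; iteratively reweighted algorithm; worst-case complexity

## 1 Introduction

In low-rank matrix recovery, a matrix is estimated from measurements $b\approx A(X)$, where $A:\mathbb R^{m\times n}\to\mathbb R^P$ is linear and $n\le m$. The rank is often replaced by a smoothed Schatten-$p$ quasi-norm, and the resulting problem is solved by iterative reweighting [1–3]. For example, Lai *et al.* [3] studied the model

$$\min_X F(X)=\tau\operatorname{tr}\big((X^\top X+\varepsilon I)^{p/2}\big)+\tfrac12\|A(X)-b\|^2, \tag{1.1}$$

where $0<p<1$ and $\tau,\varepsilon>0$. Ma and Ren [4] proposed a proximal iteratively reweighted algorithm for (1.1). For $\|A^*A\|\le L$ and a proximal parameter $\rho>L/2$, their Theorem 3.4 gives

$$\min_{1\le k\le N}\|X_{k+1}-X_k\|_F^2\le\frac{F(X_1)-F(X^\star)}{N(\rho-L/2)}, \tag{1.2}$$

where $X^\star$ is an accumulation point. The dimensions do not appear in this estimate.

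Earlier work leaves open whether the order $1/N$ is necessary. It is sharp for gradient methods on general smooth functions [5, 6], and nearly optimal among first-order methods even in fixed dimension at least six [7]. However, those hard functions are not of the form (1.1). On the other hand, for a single analytic or definable objective, Łojasiewicz arguments show that bounded descent sequences have finite length. This gives the order $o(1/N^2)$ [8, 9], but not uniformly over instances of growing size. Shen *et al.* [10] recently used such arguments for Schatten-$p$ problems. Kümmerle *et al.* [11] obtained linear rates, and a lower bound for one-sided weights, in the different setting of constrained nuclear norm minimization under a null space property.

This paper shows that the answer is governed by the number of columns. Fix $p,\tau,\varepsilon,L$ and $\rho\ge L/2$, and define

$$E_{n,R}(N)=\sup\ \min_{1\le k\le N}\|X_{k+1}-X_k\|_F^2. \tag{1.3}$$

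The supremum is over all $m\ge n$, all $P$, all $A$ with $\|A^*A\|\le L$, all $b$, and all runs whose iterates have spectral norm at most $R$. Every run satisfies the last condition with $R=(F(X_1)/\tau)^{1/p}$.

For fixed $n\ge2$ and sufficiently large $R$, it is proved that

$$c\,\frac{(\log N)^{n^2-n-2}}{N^2}\le E_{n,R}(N)\le C\,\frac{(\log N)^{n^2+n-2}}{N^2} \tag{1.4}$$

for all large $N$. Thus the rate (1.2) can almost be squared, uniformly in the numbers of rows and measurements, but a uniform $O(1/N^2)$ bound already fails for three columns. When $n$ grows with $N$, the exponent moves from $-2$ to $-1$ on the scale $n\asymp\sqrt{\log N/\log\log N}$. Theorem 3.6 determines this transition exactly in the limit of large $R$.

Both bounds use a reduced objective on the $n\times n$ weight matrices. The upper bound applies the quantitative Sard theory of Yomdin [12] and of D'Acunto and Kurdyka [13] to a polynomial approximation of it. The lower bound uses a long valley modeled on Nesterov's Chebyshev–Rosenbrock function [14]. The main new step places this valley inside (1.1): up to an orthogonally invariant term and an arbitrarily small error, a small multiple of any polynomial in a resolvent of the weight is a reduced objective.

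Section 2 recalls the algorithm and proves two lemmas. Section 3 contains the upper and lower bounds, and Section 4 concludes the paper.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix or operator. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p,\tau,\varepsilon,L,\rho,R$. Put

$$Q=A^*A,\qquad B=A^*b,\qquad W(X)=\tau p\,(X^\top X+\varepsilon I)^{p/2-1}.$$

**Algorithm 1** ([4]) Choose $X_1$. For $k=1,2,\dots$, set $W_k=W(X_k)$ and

$$X_{k+1}=X_k+\Delta_k,\qquad \Delta_k=-\big(Q(X_k)-B+X_kW_k\big)(\rho I+W_k)^{-1}. \tag{2.1}$$

This is the solution of subproblem (3.3) of [4], with the factor $2\tau$ absorbed into the weight. As in the proofs of [4], the weight is evaluated at the current iterate. The first bracket in (2.1) is $\nabla F(X_k)$. Hence $\|\Delta_k\|_F$ and $\|\nabla F(X_k)\|_F$ are comparable, and all rates below also hold for squared gradient norms.

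We use the standard variational form of reweighting (cf. [1, 2]). Let $s=p/(2-p)\in(0,1)$ and $\kappa=(\tau p)^{1+s}$. For $w>0$ and symmetric $W\succ0$, define

$$\psi(w)=\frac{\varepsilon w}{2}+\frac{\kappa}{2s}w^{-s},\qquad H(X,W)=\tfrac12\|A(X)-b\|^2+\tfrac12\langle W,X^\top X\rangle+\operatorname{tr}\psi(W).$$

The function $H(X,\cdot)$ is convex, and its gradient $\frac12X^\top X+\psi'(W)$ vanishes at $W(X)$. Substitution gives

$$F(X)=H(X,W(X))=\min_{W\succ0}H(X,W).$$

The function $H(\cdot,W)$ is quadratic, with Hessian $M_W:X\mapsto Q(X)+XW$ and minimizer $\hat X(W)=M_W^{-1}B$. The *reduced objective* is

$$G(W)=\min_XH(X,W)=\tfrac12\|b\|^2+\operatorname{tr}\psi(W)-\tfrac12\langle B,M_W^{-1}B\rangle. \tag{2.2}$$

If $\|X\|\le R$, then $w_-I\preceq W(X)\preceq w_+I$, where $w_-=\tau p(R^2+\varepsilon)^{p/2-1}$ and $w_+=\tau p\,\varepsilon^{p/2-1}$.

**Lemma 2.1** *If $\|X_k\|\le R$, then*

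1. $F(X_k+t\Delta_k)\le F(X_k)-\frac12w_-t\|\Delta_k\|_F^2$ *for $0\le t\le1$;*
2. $0\le F(X_k)-G(W_k)\le C\|\Delta_k\|_F^2$;
3. $\|\nabla G(W_k)\|_F\le C\|\Delta_k\|_F(1+\|\Delta_k\|_F)$.

*Proof* By (2.1), $\nabla_XH(X_k,W_k)=-\Delta_k(\rho I+W_k)$. Therefore

$$H(X_k,W_k)-H(X_{k+1},W_k)=\rho\|\Delta_k\|_F^2-\tfrac12\langle\Delta_k,Q(\Delta_k)\rangle+\tfrac12\langle\Delta_k,\Delta_kW_k\rangle\ge\tfrac12w_-\|\Delta_k\|_F^2.$$

Since $H(\cdot,W_k)$ is convex, majorizes $F$ and equals $F$ at $X_k$, part 1 follows.

The spectrum of $M_{W_k}$ lies in $[w_-,L+w_+]$. Hence $\hat X=\hat X(W_k)$ satisfies $\|\hat X-X_k\|_F\le C\|\Delta_k\|_F$, which gives part 2. Part 3 follows from

$$\nabla G(W_k)=\tfrac12\hat X^\top\hat X+\psi'(W_k)=\tfrac12(\hat X^\top\hat X-X_k^\top X_k).\qquad\square$$

The next lemma is a form of the quantitative Sard theorem [12, 13]. A proof by the valley-line method of [13] is included, because the dependence on the dimension is needed.

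**Lemma 2.2** *Let $g$ be a polynomial of degree at most $D\ge1$ on $\mathbb R^d$, and let $r,\delta>0$. The set*

$$V=\{g(x):\|x\|\le r,\ \|\nabla g(x)\|\le\delta\}$$

*is a union of at most $(3D)^d$ intervals, and its measure is at most $24d^2(3D)^{d-1}r\delta$.*

*Proof* By [15, Theorem 3], a subset of $\mathbb R^d$ defined by weak polynomial inequalities whose degrees sum to $k$ has at most $\frac12(k+2)(k+1)^{d-1}$ components. Here $k\le2D$, which proves the first assertion.

For the second, rescale so that $r=1$, and put $h_a(x)=\|x-a\|^2+\delta^{-2}\|\nabla g(x)\|^2$. By Sard's theorem, there is $a$ with $\|a\|\le1$ such that $2a$ is a regular value of $(x,\mu)\mapsto\nabla h_0(x)-\mu\nabla g(x)$. Then

$$\Sigma=\{(x,\mu):\nabla h_a(x)=\mu\nabla g(x),\ \|x\|<4,\ 0<\|\nabla g(x)\|<3\delta\}$$

is a smooth curve, possibly empty or disconnected. If $t\in V$ is a regular value of $g$, then $h_a$ attains a minimum of at most $5$ on $\{g=t\}$. A minimizer and its Lagrange multiplier form a point of $\Sigma$. The critical values of $g$ have measure zero, so

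$$|V|\le\int_\Sigma|dg|\le3\delta\sum_{i=1}^d\int_\Sigma|dx_i|=3\delta\sum_{i=1}^d\int_{-4}^4\#\big(\Sigma\cap\{x_i=y\}\big)\,dy.$$

For almost every $y$, the intersection is transversal. Where $\partial_jg\ne0$, eliminate $\mu$ by the $j$th equation. The intersection points then become nondegenerate solutions of

$$\partial_jg\,\partial_lh_a-\partial_lg\,\partial_jh_a=0\qquad(l\ne j),$$

a system of $d-1$ equations of degree at most $3D$ in the $d-1$ variables other than $x_i$. Bézout's theorem, summed over $j$, bounds their number by $d(3D)^{d-1}$. $\square$

## 3 Main results

The first result improves (1.2). It also covers the endpoint $\rho=L/2$.

**Theorem 3.1** *For every $R>0$ and all $n,N\ge1$,*

$$E_{n,R}(N)\le C\min\left\{\frac nN,\ \frac{n^{10}\big(C\log(2nN)\big)^{n^2+n-2}}{N^2}\right\}.$$

*Proof* Consider a run admitted in (1.3). Equation (2.1) with $k=1$ gives $\|B\|_F\le C\sqrt n$. Thus $|F(X)-\frac12\|b\|^2|\le Cn$ whenever $\|X\|\le R$, and Lemma 2.1 yields

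$$\sum_k\|\Delta_k\|_F^2\le Cn. \tag{3.1}$$

This proves the first bound.

Next we approximate $G$ by a polynomial on the space of symmetric matrices, whose dimension is $d=n(n+1)/2$. Put $\omega=L+w_+$ and substitute into (2.2) the series

$$M_W^{-1}=\omega^{-1}\sum_{j\ge0}(I-M_W/\omega)^j,\qquad W^{-s}=\omega^{-s}\sum_{j\ge0}\binom{s+j-1}{j}(I-W/\omega)^j.$$

The binomial coefficients lie in $[0,1]$. Truncation at $j=D$ gives a polynomial $g_D$ of degree at most $D$ in $W$.

Let $W=W_k+zY$, where $Y$ is real symmetric, $\|Y\|_F=1$, and $z\in\mathbb C$ satisfies $|z|\le w_-/2$. Both $I-M_W/\omega$ and $I-W/\omega$ have norm at most $\vartheta=1-w_-/(2\omega)$. Hence $|G(W)-g_D(W)|\le Cn\vartheta^D$. Cauchy's estimate in $z$ gives a bound of the same form for the gradient at $W_k$. Consequently, for $0<\delta\le1$ and $D=\lceil C\log(2n/\delta)\rceil$,

$$|G(W_k)-g_D(W_k)|+\|\nabla G(W_k)-\nabla g_D(W_k)\|_F\le\delta^2\quad\text{for all }k.$$

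Consider the indices $k$ with $\delta/2<\|\Delta_k\|_F\le\delta$. By Lemma 2.1, their objective values $F(X_k)$ are $c\delta^2$-separated and lie within $C\delta^2$ of

$$\{g_D(W):\|W\|_F\le w_+\sqrt n,\ \|\nabla g_D(W)\|_F\le C\delta\}.$$

By Lemma 2.2 and $D\le Cn/\delta$, their number is at most

$$C\big(d^2\sqrt n\,(3D)^{d-1}\delta^{-1}+(3D)^d\big)\le Cn^5(3D)^{d-1}\delta^{-1}.$$

Sum over dyadic scales, and use (3.1) for the steps longer than $1$. This gives

$$\#\{k:\|\Delta_k\|_F>\delta\}\le Cn^5\big(C\log(2n/\delta)\big)^{d-1}\delta^{-1}\qquad(0<\delta\le1). \tag{3.2}$$

Let $\mu=\min_{k\le N}\|\Delta_k\|_F$. We claim that $N\mu\le Cn^5(C\log(2nN))^{d-1}$. This is immediate if $\mu\le1/N$, and follows from (3.1) if $\mu>2$. Otherwise apply (3.2) with $\delta=\mu/2$. Squaring proves the second bound. $\square$

We now construct slow instances. Multiplying $\tau,\rho,L$ by a common positive factor, and $A,b$ by its square root, does not change the iterates. We may therefore assume that $L=6$. Fix an integer $J\ge2$. Through Theorem 3.5, constants depend only on $J$ and $p,\tau,\varepsilon,L,\rho$.

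The first lemma provides $J$ wells for the eigenvalues of the weight. It is here that $p<1$ is essential.

**Lemma 3.2** *There are $a_j\in(0,1)$, $\beta_j>0$, disjoint compact intervals $I_1,\dots,I_J\subset(0,1)$ and $\gamma>0$ such that*

$$h(w)=\psi(w)-\frac12\sum_{j=1}^J\frac{\beta_j}{a_j+w}$$

*is at least $\gamma+\min_{I_j}h$ at both endpoints of each $I_j$.*

*Proof* For large $\Lambda$, take $a_j=\Lambda^{-2j}$, $\beta_j=8\kappa a_j^{1-s}$ and $I_j=[a_j/\Lambda,a_j]$. Then

$$\frac{2w^{1+s}}{\kappa}h'(w)=\frac{\varepsilon w^{1+s}}{\kappa}-1+8\sum_{i=1}^J\frac{(w/a_i)^{1+s}}{(1+w/a_i)^2}.$$

At $w=a_j$ the right side is at least $1$. At $w=a_j/\Lambda$, each ratio $w/a_i$ is at most $1/\Lambda$ or at least $\Lambda$. There the right side is at most $\varepsilon/(\kappa\Lambda)-1+8J\Lambda^{s-1}$, which is negative for large $\Lambda$ since $s<1$. Thus neither endpoint minimizes $h$ on $I_j$. $\square$

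Let $n\ge J$, and split $\{1,\dots,n\}$ into $J$ consecutive groups whose sizes $n_j$ differ by at most one. Let $\mathcal K$ be the compact set of symmetric matrices having exactly $n_j$ eigenvalues in $I_j$ for every $j$. Its boundary $\partial\mathcal K$ consists of the members with an eigenvalue at an endpoint. Hence

$$\min_{\partial\mathcal K}\operatorname{tr}h\ge\gamma+\min_{\mathcal K}\operatorname{tr}h. \tag{3.3}$$

For $W\succeq0$, the map $\theta\mapsto n^{-1}\operatorname{tr}(W+(4-\theta)I)^{-1}$ is a contraction of $[0,1]$ with constant $1/9$. Denote its fixed point by $\theta(W)$, and put

$$Z(W)=\big(W+(4-\theta(W))I\big)^{-1}.$$

Then $Z(UWU^\top)=UZ(W)U^\top$ for orthogonal $U$. The resolvent identity and the inequality $|\theta(W)-\theta(W')|\le\|Z(W)-Z(W')\|$ give

$$\|Z(W)-Z(W')\|\le\tfrac18\|W-W'\|. \tag{3.4}$$

The next lemma realizes polynomials in $Z(W)$. It uses a truncated shift on the full Fock space, an operator familiar from free probability [16]. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients.

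**Lemma 3.3** *Let $q$ be a nonconstant polynomial of degree at most $D\ge2$ in the entries of an $n\times n$ matrix. Let $0<\eta\le\gamma/(2n^{2D}|q|_1)$ and $\xi>0$. There is an instance of (1.1) with $n$ columns, $\|A^*A\|\le6$ and $\|b\|^2\le Cn$ such that $G=\Psi+\eta\tilde q$, where $\Psi$ and $\tilde q$ are smooth and satisfy the following.*

1. *$\Psi(UWU^\top)=\Psi(W)$ for every orthogonal $U$.*
2. *For $W\in\mathcal K$ and skew-symmetric $\Omega$, the error $\chi=\tilde q-q\circ Z$ satisfies*
$$|\chi(W)|\le\xi,\qquad\left|\frac d{dt}\Big|_{t=0}\chi(e^{t\Omega}We^{-t\Omega})\right|\le\xi\|\Omega\|_F.$$
3. *If $W_0$ minimizes $\Psi$ on $\mathcal K$, then $G(W_0)<\min_{\partial\mathcal K}G$.*

*Proof* It suffices to specify $0\prec Q\preceq6I$ and $B$, and to take $A=Q^{1/2}$ and $b=Q^{-1/2}B$. We stack blocks of rows on which $Q$ acts separately. Their contributions to $\langle B,M_W^{-1}B\rangle$ then add.

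For an integer $T\ge D$, consider the Euclidean space

$$\mathcal T=\bigoplus_{k=1}^T(\mathbb R^{n\times n})^{\otimes k}.$$

On level $k$, regard the last of the $2k$ indices as the column index. Thus $\mathcal T$ is a space of matrices with $n$ columns, and right multiplication by $W$ acts on the last tensor factor. Let $e=I/\sqrt n$, a unit vector on level one. Define $S(Y)=Y\otimes e$ on the levels below $T$, and $S=0$ on level $T$. Then $\|S\|\le1$, so $Q_{\mathcal T}=4I-S-S^*$ has spectrum in $[2,6]$. Write $\mathcal M_W(Y)=Q_{\mathcal T}(Y)+YW$.

Set $Z_{T+1}=0$ and $Z_k=(W+(4-n^{-1}\operatorname{tr}Z_{k+1})I)^{-1}$ for $k\le T$. We claim that

$$\mathcal M_W^{-1}e=\big(n^{-k/2}Z_1\otimes\cdots\otimes Z_k\big)_{k=1}^T. \tag{3.5}$$

Indeed, apply $\mathcal M_W$ to the right side. On a level $k\ge2$ the result is

$$n^{-k/2}Z_1\otimes\cdots\otimes Z_{k-1}\otimes\big[Z_k(W+4I)-I-(n^{-1}\operatorname{tr}Z_{k+1})Z_k\big]=0.$$

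On level one the term $-I$ is absent, and the result is $e$.

Let $\Pi$ be the orthogonal projection onto the first $D$ levels. Its rank $\nu$ satisfies $16\le\nu\le2n^{2D}$. Each monomial of degree $k$ is an entry of $Z^{\otimes k}$. Hence there is $u\ne0$ in the range of $\Pi$, independent of $T$, with

$$q(Z)=q(0)+\big\langle u,(n^{-k/2}Z^{\otimes k})_k\big\rangle,\qquad\|u\|\le n^{D/2}|q|_1.$$

In particular, $\eta\|u\|\sqrt\nu\le\gamma$. Define $\tilde q(W)=q(0)+\langle u,\mathcal M_W^{-1}e\rangle$.

The numbers $n^{-1}\operatorname{tr}Z_k$ are successive iterates of the contraction defining $\theta(W)$. Thus $Z_1,\dots,Z_D$ converge to $Z(W)$ uniformly on $\mathcal K$ as $T\to\infty$. Along $e^{t\Omega}We^{-t\Omega}$, the derivatives of $Z_k$ and $Z(W)$ at $t=0$ are the commutators $[\Omega,Z_k]$ and $[\Omega,Z(W)]$. By (3.5) and the product rule, property 2 holds for large $T$. Fix such a $T$.

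Extend $u_1=u$ to an orthogonal basis $u_1,\dots,u_\nu$ of the range of $\Pi$, with all vectors of norm $\|u\|$. The instance has the following blocks:

- $J$ blocks of size $n\times n$, with $Q=a_jI$ and $B=\sqrt{\beta_j}\,I$;
- $\nu$ copies of $\mathcal T$ with $Q=Q_{\mathcal T}$, where $B=\sqrt\gamma\,e-\eta u_1/\sqrt\gamma$ on the first copy and $B=\eta u_i/\sqrt\gamma$ on copy $i\ge2$.

Then $\|b\|^2\le n\sum_j\beta_j/a_j+2\gamma\le Cn$. The copies with $i\ge2$ complete the term quadratic in $u$ to a trace. Formula (2.2) therefore gives $G=\Psi+\eta\tilde q$, where

$$\Psi(W)=\tfrac12\|b\|^2+\operatorname{tr}h(W)-\frac\gamma2\langle e,\mathcal M_W^{-1}e\rangle-\frac{\eta^2\|u\|^2}{2\gamma}\operatorname{tr}\big(\Pi\mathcal M_W^{-1}\big). \tag{3.6}$$

Conjugation of every tensor factor by an orthogonal $U$ is an isometry of $\mathcal T$. It fixes $e$, commutes with $S$, $S^*$ and $\Pi$, and transforms $\mathcal M_W$ into $\mathcal M_{UWU^\top}$. This proves property 1.

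Since $\mathcal M_W\succeq2I$, each of the last two terms of (3.6), including its sign, lies in $[-\gamma/4,0]$. By (3.3), $\Psi\ge\Psi(W_0)+\gamma/2$ on $\partial\mathcal K$. Moreover $|\tilde q-q(0)|\le\|u\|/2$, so the oscillation of $\eta\tilde q$ is at most $\eta\|u\|\le\gamma/4$. Property 3 follows. $\square$

The term $\Psi$ is constant under rotations of the weight, and we now introduce coordinates for these rotations. Let

$$d=d_J(n)=\sum_{i<j}n_in_j.$$

Let $\lambda$ be $1/25$ of the least distance between two of the intervals $I_j$, and put $r=\lambda/(12n)$. For a symmetric matrix $Z$, let $x(Z)\in\mathbb R^d$ list the numbers $Z_{il}/r$, where $i<l$ belong to different groups.

Call a diagonal matrix *ordered* if its entries in group $j$ lie in $I_j$ for every $j$. Let $\mathcal U$ be the set of matrices that can be joined to an ordered diagonal matrix by a path in

$$\{W\in\mathcal K:\|x(Z(W))\|_\infty\le3/2\}.$$

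**Lemma 3.4**

1. *For $W\in\mathcal U$ and $v\in\mathbb R^d$, there is a skew-symmetric $\Omega$ with $x([\Omega,Z(W)])=v$ and $\|\Omega\|_F\le\|v\|$.*
2. *For $y\in[-1,1]^d$, every matrix in $\mathcal K$ has an orthogonal conjugate $W_0\in\mathcal U$ with $x(Z(W_0))=y$.*

*Proof* Write $Z(W)=Z'+O$, where $Z'$ is the block diagonal part. Then $\|O\|_F\le\frac32rn=\lambda/8$. The eigenvalues of $Z(W)$ lie in the intervals

$$I_j'=\{(w+4-\theta(W))^{-1}:w\in I_j\},$$

which are at least $\lambda$ apart. By Weyl's inequality, every eigenvalue of $Z'$ is within $\lambda/8$ of one of these intervals. By continuity along the path defining $\mathcal U$, the eigenvalues of its $j$th block are within $\lambda/8$ of $I_j'$. Thus the spectra of different blocks are at least $3\lambda/4$ apart.

Let $\Omega$ be skew-symmetric with zero diagonal blocks. Then $[\Omega,Z']$ has zero diagonal blocks, and diagonalizing the blocks of $Z'$ shows that $\|[\Omega,Z']\|_F\ge\frac34\lambda\|\Omega\|_F$. Also $\|[\Omega,O]\|_F\le\frac14\lambda\|\Omega\|_F$. Therefore

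$$\sqrt2\,r\,\|x([\Omega,Z(W)])\|\ge\tfrac12\lambda\|\Omega\|_F.$$

These matrices $\Omega$ form a space of dimension $d$, and $2\sqrt2\,r\le\lambda$. Part 1 follows.

For part 2, start at an ordered diagonal conjugate. Solve $\dot W=[\Omega(W),W]$, where $\Omega(W)$ is the unique matrix in this space corresponding to $v=y$. The solution remains orthogonally conjugate to its initial value and satisfies $x(Z(W(t)))=ty$. For $t\le1$ it therefore stays in $\mathcal U$, where the vector field is smooth and bounded, and it has $\|x(Z(W(t)))\|_\infty\le1<3/2$. Hence it extends to $t=1$. $\square$

**Theorem 3.5** *For every $J\ge2$ there are $R_J,C_J,c_J>0$ with the following property. Let $n\ge J$, $d=d_J(n)$, and let $\ell,N$ be positive integers with*

$$N\ge n^{C_J\ell}\,\ell^{2(d-1)}. \tag{3.7}$$

*Then there is a run of Algorithm 1 with $n$ columns, $\|A^*A\|\le L$, $F(X_1)\le C_Jn$ and $\sup_k\|X_k\|\le R_J$ such that*

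$$\min_{1\le k\le N}\|X_{k+1}-X_k\|_F^2\ge\frac{c_J}{n^4N^2}\left(\frac{\ell}{13}\right)^{2(d-1)}.$$

*Proof* *Step 1: the instance.* Let $\phi(y)=\cos(13\ell\arccos(y/2))$, a rescaled Chebyshev polynomial of degree $13\ell$. On $[-3/2,3/2]$ we have $|\phi|\le1$ and $|\phi'|\le13\ell$. As $y$ traverses $[-1/2,1/2]$, the argument of the cosine changes by at least $13\ell/2\ge2\pi\ell$. Hence $\phi$ takes the values $\pm1$ alternately at $\ell+1$ points of that interval. The Chebyshev recurrence gives $|\phi|_1\le2^{13\ell}$. Define

$$q_0(x)=x_1+8\sum_{i=1}^{d-1}\big(x_{i+1}-\phi(x_i)\big)^2,\qquad q(Z)=q_0(x(Z)).$$

The degree of $q$ is at most $D=26\ell$, and $|q|_1\le n^{C\ell}$. Put

$$\eta=\frac{c_1\ell^{2(d-1)}}{n^2N},\qquad\xi=\tfrac14(13\ell)^{1-d},$$

where $c_1\in(0,1]$ will be chosen in Step 3. If $C_J$ is large, (3.7) implies that $\eta\le1$ and that Lemma 3.3 applies. Take the instance it provides.

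Let $y_1=1/2$ and $y_{i+1}=\phi(y_i)$. By Lemma 3.4 and the invariance of $\Psi$, some minimizer $W_0$ of $\Psi$ on $\mathcal K$ lies in $\mathcal U$ and satisfies $x(Z(W_0))=y$. Start the algorithm at $X_1=\hat X(W_0)$. Then

$$F(X_1)\le H(X_1,W_0)=G(W_0)\le Cn.$$

*Step 2: the path of the weights.* For $0\le t\le1$ and $k\ge1$, set

$$\Gamma(t)=(1-t)W_0+tW_1,\qquad\Gamma(k+t)=W(X_k+t\Delta_k).$$

This defines a continuous path. On its first piece, convexity gives $G(\Gamma(t))\le H(X_1,\Gamma(t))\le G(W_0)$. On the other pieces, Lemma 2.1(1), applied to each iterate with any bound on its norm, gives

$$G(\Gamma(k+t))\le F(X_k+t\Delta_k)\le F(X_1)\le G(W_0).$$

By Lemma 3.3(3), the path never meets $\partial\mathcal K$, so it stays in $\mathcal K$. Its eigenvalues are thus bounded below by a constant. It follows that $\|X_k\|\le R_J$ for all $k$, with $R_J$ independent of $n,\ell,N$ and $c_1$.

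We claim that

$$\operatorname{length}(\Gamma|_{[0,t]})^2\le CN\big(G(W_0)-G(\Gamma(t))\big)\qquad(0\le t\le N), \tag{3.8}$$

with length measured in the Frobenius norm. Since $\psi''\ge\kappa/2$ on $(0,1]$, the function $H(X_1,\cdot)$ is strongly convex on $\{0\prec W\preceq I\}$, and its minimizer is $W_1$. Hence

$$H(X_1,\Gamma(t))\le G(W_0)-ct\|W_1-W_0\|_F^2\qquad(0\le t\le1).$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Thus $X\mapsto W(X)$ is $C$-Lipschitz on $\{\|X\|\le R_J\}$, and $\Gamma|_{[k,k+t]}$ has length at most $Ct\|\Delta_k\|_F$.

Now let $t\le N$. The path up to time $t$ has at most $N$ pieces, the last possibly incomplete. By the preceding estimates and Lemma 2.1(1), their squared lengths sum to at most $C(G(W_0)-G(\Gamma(t)))$. The Cauchy–Schwarz inequality gives (3.8).

*Step 3: the valley takes more than $N$ steps to traverse.* Write $x(t)=x(Z(\Gamma(t)))$. Let $t^*$ be the first time at which $x_1(t)=-1/2$, with $t^*=\infty$ if there is none.

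Along the path, $G\le G(W_0)$ and $\Psi\ge\Psi(W_0)$. Hence $\tilde q(\Gamma(t))\le\tilde q(W_0)$, and so $q_0(x(t))\le\frac12+2\xi\le1$. For $t\le t^*$ this implies

$$-\tfrac12\le x_1(t)\le1,\qquad|x_{i+1}(t)-\phi(x_i(t))|\le\tfrac12. \tag{3.9}$$

By induction on $i$, $\|x(t)\|_\infty\le3/2$. Thus $\Gamma(t)\in\mathcal U$ for $t\le t^*$. For these $t$ we also have $q_0(x(t))\ge-1/2$, whence

$$G(W_0)-G(\Gamma(t))\le\eta\big(\tilde q(W_0)-\tilde q(\Gamma(t))\big)\le2\eta. \tag{3.10}$$

Suppose that $t^*\le N$. Call a time interval a *crossing* of $x_i$ if $x_i\ge1/2$ at one endpoint and $x_i\le-1/2$ at the other. During a crossing, $x_i$ passes in order through $\ell+1$ points where $\phi$ alternates between $1$ and $-1$. By (3.9), each crossing of $x_i$ in $[0,t^*]$ therefore contains $\ell$ crossings of $x_{i+1}$ with disjoint interiors.

The interval $[0,t^*]$ is a crossing of $x_1$. Hence the total variation of $x_d$ on it is at least $\ell^{d-1}$. By (3.4), $\Gamma|_{[0,t^*]}$ has length at least $r\ell^{d-1}$. Now (3.8) and (3.10) give

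$$\frac{\lambda^2\ell^{2(d-1)}}{144n^2}\le CN\eta=\frac{Cc_1\ell^{2(d-1)}}{n^2},$$

where $C$ does not depend on $c_1$. Choose $c_1$ so small that this is impossible. Then $t^*>N$, and $W_1,\dots,W_N\in\mathcal U$.

*Step 4: no step in the valley is short.* Fix $k\le N$, and define $v_1=1$ and $v_{i+1}=\phi'(x_i(k))v_i$. Every residual $x_{i+1}-\phi(x_i)$ has zero derivative in the direction $v$ at $x(k)$. Consequently,

$$\langle\nabla q_0(x(k)),v\rangle=1,\qquad\|v\|\le2(13\ell)^{d-1}.$$

Take $\Omega$ from Lemma 3.4(1) for $W_k$ and $v$. By Lemma 3.3(1) and (2),

$$\langle\nabla G(W_k),[\Omega,W_k]\rangle\ge\eta(1-\xi\|v\|)\ge\eta/2.$$

Since $\|W_k\|\le1$, we have $\|[\Omega,W_k]\|_F\le2\|v\|$. Thus $\|\nabla G(W_k)\|_F\ge\frac18\eta(13\ell)^{1-d}$. Lemma 2.1(3) and $\eta\le1$ now yield

$$\|\Delta_k\|_F\ge c\,\eta(13\ell)^{1-d}=\frac{c\,c_1}{n^2N}\left(\frac\ell{13}\right)^{d-1}.$$

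Squaring gives the assertion. $\square$

Combining the two bounds gives the results announced in Section 1.

**Theorem 3.6** *Fix $0<p<1$, $\tau,\varepsilon,L>0$ and $\rho\ge L/2$.*

1. *Let $n\ge2$ be fixed and let $R\ge R_n$. Then (1.4) holds for all large $N$, with constants that may also depend on $n$.*
2. *Let $\alpha>0$ and $n=n(N)\sim\alpha\sqrt{\log N/\log\log N}$. For fixed $J\ge2$ and $R\ge R_J$,*
$$N^{-2+\min\{1,(1-1/J)\alpha^2\}-o(1)}\le E_{n,R}(N)\le N^{-2+\min\{1,\alpha^2\}+o(1)}.$$

*Both upper bounds hold for every fixed $R>0$. If $\alpha>1$ and $R$ is sufficiently large, then $E_{n,R}(N)=N^{-1+o(1)}$.*

*Proof* The upper bounds follow from Theorem 3.1. In part 2 we use

$$(C\log(2nN))^{n^2+n-2}=N^{\alpha^2+o(1)}.$$

For the lower bound in part 1, apply Theorem 3.5 with $J=n$, so that $2(d-1)=n^2-n-2$. Condition (3.7) holds for large $N$ with $\ell=\lfloor c'\log N\rfloor$, where $c'>0$ is small in terms of $n$.

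For part 2, put $\beta=(1-1/J)\alpha^2$. Then $2d_J(n)\sim\beta\log N/\log\log N$. Choose $0<\zeta<\min\{1,1/\beta\}$ and $\ell=\lfloor(\log N)^\zeta\rfloor$. We have

$$n^{C_J\ell}=N^{o(1)},\qquad13^{2d}=N^{o(1)},\qquad\ell^{2(d-1)}=N^{\zeta\beta+o(1)}.$$

Since $\zeta\beta<1$, condition (3.7) holds for large $N$, and Theorem 3.5 gives $E_{n,R}(N)\ge N^{-2+\zeta\beta-o(1)}$. Let $\zeta$ increase to $\min\{1,1/\beta\}$. For the last assertion, choose $J$ with $(1-1/J)\alpha^2\ge1$. $\square$

The runs in part 2 satisfy $F(X_1)\le C_Jn=N^{o(1)}$. For $\alpha>1$ they therefore show that the power of $N$ in (1.2) itself cannot be increased.

## 4 Conclusion

For fixed parameters and bounded iterates, the worst-case rate of the proximal iteratively reweighted algorithm depends on the size of its weight matrix. With a fixed number of columns, the smallest squared step is at most $N^{-2}$ times a power of $\log N$, however many rows and measurements there are. For $n\ge2$ and large $R$, the power required is $n^2+O(n)$. In the limit of large $R$, the exponent of Ma and Ren becomes sharp at $n\sim\sqrt{\log N/\log\log N}$.

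The slow instances use specially constructed measurements, and their number of rows grows with $N$. No lower bound is claimed for random measurements or for matrix completion. For fixed $n$, the exact power of the logarithm between $n^2-n-2$ and $n^2+n-2$ remains open. The gap amounts to one column, since the upper exponent for $n$ equals the lower exponent for $n+1$.

## References

1. Fornasier, M, Rauhut, H, Ward, R: Low-rank matrix recovery via iteratively reweighted least squares minimization. SIAM J. Optim. **21**, 1614-1640 (2011)
2. Mohan, K, Fazel, M: Iterative reweighted algorithms for matrix rank minimization. J. Mach. Learn. Res. **13**, 3441-3473 (2012)
3. Lai, M-J, Xu, Y, Yin, W: Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. SIAM J. Numer. Anal. **51**, 927-957 (2013)
4. Ma, C-Q, Ren, Y-S: Proximal iteratively reweighted algorithm for low-rank matrix recovery. J. Inequal. Appl. (2018)
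5. Cartis, C, Gould, NIM, Toint, PL: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833-2852 (2010)
6. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math. Program. **184**, 71-120 (2020)
7. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
8. Absil, P-A, Mahony, R, Andrews, B: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531-547 (2005)
9. Josz, C: Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534
10. Shen, W, Zhu, L, Hu, Y, Li, C, Yang, X: Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems. arXiv:2603.00333
11. Kümmerle, C, Masak, T, Stöger, D: Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765
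12. Yomdin, Y: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495-515 (1983)
13. D'Acunto, D, Kurdyka, K: Bounding the length of gradient trajectories. Ann. Pol. Math. **127** (2021)
14. Gürbüzbalaban, M, Overton, ML: On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Anal. **75**, 1282-1289 (2012)
15. Milnor, J: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275-280 (1964)
16. Voiculescu, DV, Dykema, KJ, Nica, A: Free Random Variables. American Mathematical Society, Providence (1992)
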